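# Shrinking the Facets: A Short Proof of the Exponential Cost of Emulating a Generative Matching Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

The central separation result of Ghosh and Motani [2026], their Theorem 5.10, bounds from below the error of $N$ perceptrons that emulate one Generative Matching Unit (GMU). Their derivation gives each perceptron one flat facet and is approximate: the facets are taken to be congruent discs that tile a sphere. We prove the same formula, with the same constant, as an exact inequality for arbitrary facets, in every dimension and for every $N$. The proof shrinks each facet toward its point nearest the centre and compares volume with solid angle. We also show that one facet per unit is a necessary hypothesis. Read as a claim about unrestricted ReLU networks, the printed theorem is false.

## 1 Introduction

One way to compare two computational units is to count how many copies of one are needed to imitate the other. A linear GMU of order $k$ in $\mathbb R^d$ responds to the distance from a $k$-dimensional subspace. Its decision region is a cylinder whose cross-section is a ball of dimension $m=d-k$, whereas a perceptron draws a hyperplane. How many flat pieces does it take to imitate the ball?

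**The Statement.** Let $V_m$ be the volume of the unit ball in $\mathbb R^m$. Theorem 5.10 of Ghosh and Motani [2026] says that the balanced error with $N$ units is approximately at least

$$
\mathcal E(m,N)=\frac{m(m-1)}{(m+1)^2}\left(\frac{m-1}{m+1}\right)^{\frac{m-1}{2}}\left(\frac{mV_m}{V_{m-1}}\right)^{\frac{2}{m-1}}N^{-\frac{2}{m-1}}, \tag{1}
$$

so that $N$ must be exponential in $m$. We take this as their main theorem, since their abstract, contributions and conclusion all feature it.

**The Idea.** Shrink every facet by the same ratio toward its point nearest the centre. The pyramids over the facets keep a known fraction $p$ of their volume. They keep more than a fraction $p$ of their solid angle, because the bases have moved closer to the centre. For a ball these two fractions agree, so their difference certifies an error. The shapes and sizes of the facets never have to be determined.

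## 2 Contributions

- **A Short and Exact Proof (Section 3):** We prove (1) with $\ge$ in place of $\gtrapprox$, in the model of the original proof and without its regularity assumptions.
- **The Scope of the Theorem (Section 3.1):** We show that the bound fails if $N$ counts the hidden units of an unrestricted ReLU network.
- **Companion Results (Section 4):** We give brief proofs of the accompanying theorems on RBF emulation and distance concentration.

All proofs are in the Appendix.

## 3 Emulating a GMU with Flat Facets

Throughout, $m\ge2$, as (1) requires. Write an input as $(y,z)\in\mathbb R^k\times\mathbb R^m$. The GMU accepts it when $z$ lies in the centred ball $B$ of radius $R$.

**Definition 3.1 (Facet Model).** An $N$-unit emulator accepts $(y,z)$ when $z\in P$, where $P\subset\mathbb R^m$ is a full-dimensional convex polytope with at most $N$ facets. Its errors are

$$
\alpha=\frac{\operatorname{vol}(B\setminus P)}{\operatorname{vol}B},\qquad
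\beta=\frac{\operatorname{vol}(P\setminus B)}{\operatorname{vol}B},\qquad
\epsilon=\max(\alpha,\beta).
$$

**Remark 3.2.** Such an emulator is one hidden layer of $N$ threshold units followed by a conjunction. The definition follows the original proof, which passes to $\mathbb R^m$ with one facet per unit (its Step 1), equates the two error volumes (Step 3), and divides their common value by $V_mR^m$ (Step 5). Its balanced error is thus our $\epsilon$ in the special case $\alpha=\beta$.

**Theorem 3.3 (MLP → GMU: Exponential Scaling).** *Every $N$-unit emulator has $\epsilon\ge\mathcal E(m,N)$. Equivalently, it has $N\ge N_*(m,\epsilon)$ for a threshold that satisfies, with absolute constants,*

$$
N_*(m,\epsilon)=\Theta\left(\Big(\frac1{e\epsilon}\Big)^{\frac{m-1}{2}}\sqrt m\right).
$$

**Remark 3.4.** As in the original derivation, $\Theta$ describes the size of a necessary threshold, and the walls of the input cube $[-\frac12,\frac12]^d$ play no role. If $R\le\frac12$ and $P$ protrudes from the cube, one can count only the errors inside it by applying the theorem to $P\cap[-\frac12,\frac12]^m$, which has at most $N+2m$ facets.

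**Remark 3.5 (Sharpness and Balance).** Let $m=2$ and $a=\pi/N$. Take a centred regular $N$-gon whose sides cross the circle at angle $sa$ from their midpoints, where $0<s<1$. Then

$$
\alpha=\tfrac23s^3a^2+O(a^4),\qquad \beta-\alpha=(\tfrac13-s^2)a^2+O(a^4).
$$

For $s=1/\sqrt3$, both errors are asymptotic to $2a^2/(9\sqrt3)=\mathcal E(2,N)$, so the constant is optimal in the plane. For $s=\frac12$, their mean is asymptotic to $a^2/8$, which is slightly smaller. Hence the maximum cannot be replaced by the mean for unbalanced polytopes.

### 3.1 Facets vs. Hidden Units

The printed theorem speaks of a single-hidden-layer MLP without restriction. Such a network can draw far more facets than it has units.

**Proposition 3.6.** *Let $R\le\frac12$ and $N=mL$, where $L>\sqrt m/(2R)$ is an integer. Some ReLU network with one hidden layer of $N$ units and a thresholded linear output has, on the input cube,*

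$$
\alpha=\beta\le\frac{m^4}{8R^2N^2}.
$$

**Remark 3.7.** For each $m\ge3$, this violates (1) by an unbounded factor as $N\to\infty$. For fixed $R$ and $\epsilon$, it needs only $O(m^2)$ units. The unrestricted reading of Theorem 5.10 therefore has no proof.

## 4 Companion Results: RBFs and the Curse of Dimensionality

**RBF → GMU.** Theorem 5.8 of Ghosh and Motani [2026] models an RBF network as a union of balls of radius $R$ centred on the subspace. Then $\beta=0$, and the balanced error is $\alpha/2$, where $\alpha$ is the uncovered fraction of the cylinder within the input cube. Their approximate bound holds exactly once $N$ is large in terms of $k$ alone.

**Theorem 4.1.** *For each $k\ge1$ there is $N_0(k)$ such that, for all $N\ge N_0(k)$, $m\ge2$ and $R\le\frac12$, some union of $N$ such balls has*

$$
\frac\alpha2\le\frac12\left[1-\left(1-\frac{1}{R^2(NV_k)^{2/k}}\right)_+^{m/2}\right].
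$$

*In particular, $N=O(d^{k/2})$ balls suffice for fixed $k$, $R$ and error.*

**Distance Concentration.** Let $\gamma_E(d)$ be the standard deviation of $\|X_1-X_2\|$ divided by its mean, for independent $X_1,X_2\sim\mathcal N(0,I_d)$. The following is their Theorem 5.4, which they deduce from an inequality for Gurland's ratio of gamma functions. Our proof uses no special functions.

**Theorem 4.2.** *For all $d\ge1$, $\gamma_E(d+1)<\gamma_E(d)$.*

## 5 Summary of Related Work

**Lower Bounds for Polytopes.** The closest rigorous results concern the symmetric difference $\alpha+\beta$. Ludwig et al. [2006] proved $\alpha+\beta\ge cN^{-2/(m-1)}$ for large $N$, and Kur [2020] obtained the asymptotic constant $c=\frac14$. That argument passes to an optimal polytope and shows that half of each of its facets lies in the ball. It then estimates the volume over each facet, optimizes the facet sizes, and applies the isoperimetric inequality. Our proof needs none of these steps.

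Gorodzha et al. [2026] refine Kur's bound for finite $N$, using the same facet-balance condition and a surface-area identity. They also obtain $c=\log2-o(1)$ when first $N\to\infty$ and then $m\to\infty$. For balanced polytopes, the constants $\frac14$ and $\log 2$ give $\epsilon$ the coefficients $0.125$ and about $0.347$. The coefficient in (1) tends to $1/e\approx0.368$, so these results do not imply Theorem 3.3. Our larger coefficient reflects the balance condition and does not improve their $\log2$. We rely on the statements and summary of methods in Gorodzha et al., and have not compared our argument with their appendix proofs.

**Borrowed Ideas.** Estimating the error of a facet ray by ray goes back at least to Böröczky [2000]. Gorodzha et al. [2026] use a shape-independent certificate of error for simplices. Radial projection with a union bound over facets is standard; see Hoehner et al. [2025]. The weights $1-p$ and $p$ in our proof are those of the quantile loss [Koenker and Bassett, 1978].

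The phenomenon in Proposition 3.6 is due to Cheang and Barron [2000], who approximate a ball by thresholding a combination of polynomially many half-spaces. Theorem 4.1 uses the random quantizer of Zador [1982]. Theorem 4.2 uses the classical independence of the length and direction of a Gaussian vector.

## 6 Conclusion and Limitations

The whole of formula (1) comes from one homothety per facet and one union bound. The disc tiling, the quadratic approximation of the sphere, the two error integrals and the equation for the facet depth in the original derivation are all unnecessary.

**Limitations:** Theorem 3.3 is a theorem about facets, and Proposition 3.6 shows that it cannot extend to unrestricted MLPs. We do not claim that $N_*$ facets suffice. The estimate for general smooth boundaries in Ghosh and Motani [2026], their Theorem 6.1, is not treated here.

## Appendix: Proofs of Theoretical Results

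**Theorem 3.3.** *Every $N$-unit emulator has $\epsilon\ge\mathcal E(m,N)$. The resulting threshold for $N$ is $\Theta\big((e\epsilon)^{-(m-1)/2}\sqrt m\big)$.*

*Proof.* Rescale so that $R=1$, and write $|A|=\operatorname{vol}(A)/V_m$. Put

$$
n=m-1,\quad t=\sqrt{\frac{m-1}{m+1}},\quad p=t^n,\quad \lambda=\frac m{m+1},\quad a=\left(\frac{mV_m}{NV_n}\right)^{1/n},
$$

so that $\mathcal E(m,N)=p\lambda t^2a^2$. We use two numerical facts, checked in Step 4:

$$
a\le\frac\pi3,\qquad\quad
\left(1-\frac{2\sin^2\theta}{m+1}\right)^{-m/2}\ge1+\lambda\theta^2\quad\text{for }0\le\theta\le\frac\pi3. \tag{2}
$$

If the origin is not interior to $P$, then $P$ misses half of $B$. Since $pt^2=(1-\frac2{m+1})^{(m+1)/2}<1/e$, we then have $\alpha\ge\frac12>\frac{\pi^2}{9e}>\mathcal E(m,N)$. So assume that the origin is interior.

**1. Shrinking the Facets.** For each facet $F$, let $x_F$ be its point nearest the origin, and define

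$$
Tx=x_F+t(x-x_F)\in F\qquad(x\in F).
$$

Let $C$ be the cone of rays from the origin through the shrunken facets $TF$. The pyramid with apex $0$ over $TF$ has the same height as the one over $F$, and $p$ times its base. Hence $|P\cap C|=p|P|=p(1-\alpha+\beta)$. Since $\alpha\ge|B\cap C|-|P\cap C|$,

$$
\epsilon\ \ge\ (1-p)\alpha+p\beta\ \ge\ |B\cap C|-p. \tag{3}
$$

**2. The Gain in Solid Angle.** The number $|B\cap C|$ is the fraction of directions that lie in $C$. An area element $dA$ at a point $x$ of a hyperplane at distance $h$ from the origin subtends the solid angle $h\|x\|^{-m}dA$. The map $T$ preserves $h$ and multiplies $dA$ by $p$. Therefore

$$
|B\cap C|=p\,\mathbb E\left[\big(\|x\|/\|Tx\|\big)^m\right], \tag{4}
$$

where $x$ is the point of $\partial P$ in a uniformly random direction. Almost surely $x$ lies in a single facet $F$.

Let $\theta$ be the angle between $x$ and $x_F$, and let $v=x-x_F$. Because $x_F$ is the nearest point of a convex set, $\langle x_F,v\rangle\ge0$, and in particular $\theta<\pi/2$. Also $\|v\|\ge\|x\|\sin\theta$, the distance from $x$ to the line $\mathbb Rx_F$. Thus

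$$
\|x\|^2-\|Tx\|^2=2(1-t)\langle x_F,v\rangle+(1-t^2)\|v\|^2\ \ge\ \frac{2\sin^2\theta}{m+1}\,\|x\|^2 .
$$

This remains true with the smaller angle $\min(\theta,a)$ in place of $\theta$, so (2) gives

$$
\big(\|x\|/\|Tx\|\big)^m\ge1+\lambda\min(\theta,a)^2. \tag{5}
$$

**3. Counting Caps.** The unit sphere has area $mV_m$. A cap of angular radius $r$ has area $nV_n\int_0^r\sin^{n-1}u\,du\le V_nr^n$. There are at most $N$ points $x_F$, so a union bound gives $\Pr(\theta\le r)\le(r/a)^n$. Hence

$$
\mathbb E\min(\theta,a)^2\ge\int_0^a2r\big(1-(r/a)^n\big)\,dr=\frac{n}{n+2}\,a^2=t^2a^2. \tag{6}
$$

Combining (3)–(6) gives $\epsilon\ge p\lambda t^2a^2=\mathcal E(m,N)$.

Solving for $N$ gives the threshold $N_*=(mV_m/V_{m-1})(p\lambda t^2/\epsilon)^{(m-1)/2}$. It has the stated order because $\log(p\lambda t^2)=-1+O(1/m)$ and $mV_m/V_{m-1}\sim\sqrt{2\pi m}$.

**4. The Numerical Facts (2).** A polytope has at least $m+1$ facets, so $a^n\le\lambda V_m/V_{m-1}$. The right side equals $\frac\pi3,1,\frac{3\pi}{10},\frac89$ for $m=2,3,4,5$. It is below $1$ for $m\ge6$, where $V_m<V_{m-1}$. So $a\le\pi/3$.

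For the second fact, put $w=\sin^2\theta\le\frac34$. The binomial series gives

$$
\left(1-\frac{2w}{m+1}\right)^{-m/2}=1+\sum_{j\ge1}\frac{m(m+2)\cdots(m+2j-2)}{(m+1)^j}\,\frac{w^j}{j!}\ \ge\ 1+\lambda\left(w+\frac{w^2}2+\frac{w^3}6\right).
$$

The series $\theta^2=\arcsin^2\sqrt w=w+w^2/3+\cdots$ has positive coefficients. So $(\theta^2-w-w^2/2)/w^3$ is $-1/(6w)$ plus a series with positive coefficients, and it increases with $w$. At $w=\frac34$ it is below $\frac16$, because $\pi^2/9<141/128$. Hence $\theta^2\le w+w^2/2+w^3/6$ on the whole range. ∎

**Proposition 3.6.** *For $R\le\frac12$ and $L>\sqrt m/(2R)$, a ReLU network with $N=mL$ hidden units attains $\alpha=\beta\le m^4/(8R^2N^2)$.*

*Proof.* Let $g$ be the piecewise linear interpolant of $s^2$ on $L$ equal subintervals of $[-\frac12,\frac12]$. On that interval, $g$ is a constant plus a linear combination of $L$ ReLUs, and $0\le g(s)-s^2\le1/(4L^2)$. So $G(z)=\sum_jg(z_j)$ uses $mL$ hidden units and satisfies

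$$
\|z\|^2\le G(z)\le\|z\|^2+\eta,\qquad \eta=\frac m{4L^2}<R^2.
$$

Accept when $G\le\tau$. At $\tau=R^2$ we have $\beta=0$ and, by Bernoulli's inequality,

$$
\alpha\le1-(1-\eta/R^2)^{m/2}\le\frac{m\eta}{2R^2}=\frac{m^4}{8R^2N^2}.
$$

As $\tau$ rises to $R^2+\eta$, the error $\alpha$ decreases to $0$. Both errors vary continuously, because $G$ is convex and $\tau>\min G$. They are therefore equal at some $\tau$ in this range. ∎

**Theorem 4.1.** *For $N\ge N_0(k)$, $m\ge 2$ and $R\le\frac12$, some $N$ balls cover at least a fraction $\big(1-R^{-2}(NV_k)^{-2/k}\big)_+^{m/2}$ of the cylinder.*

*Proof.* **1. Reduction to Quantization.** Place the centres at $(c_i,0)$. Let $y$ be uniform in $K=[-\frac12,\frac12]^k$, and put $D=\min_i\|y-c_i\|$. The slice of the union over $y$ is a ball of squared radius $(R^2-D^2)_+$. By Jensen's inequality,

$$
1-\alpha=\mathbb E\big[(1-D^2/R^2)_+^{m/2}\big]\ge(1-\mathbb ED^2/R^2)_+^{m/2}.
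$$

It suffices to find centres with $\mathbb ED^2\le(NV_k)^{-2/k}$.

**2. Choice of Centres.** For $k\le2$, take the midpoints of a cubic grid. Then $\mathbb ED^2=k/(12\lfloor N^{1/k}\rfloor^2)$, which suffices for large $N$ because $k/12<V_k^{-2/k}$.

For $k\ge3$, draw the centres independently and uniformly from $K$, and put $Z=NV_kD^k$. Let $B(y,r)$ be the ball about $y$ of radius $r=(u/(NV_k))^{1/k}$. For $y$ interior to $K$,

$$
\Pr(Z>u\mid y)=\big(1-\operatorname{vol}(K\cap B(y,r))\big)^N\longrightarrow e^{-u}.
$$

This probability is at most $\exp(-u/(V_kk^{k/2}))$. Indeed, it vanishes for $r>\sqrt k$, and otherwise $K\cap B(y,r)$ contains the copy of $K$ scaled by $r/\sqrt k$ about $y$. Dominated convergence gives $\mathbb EZ^{2/k}\to\Gamma(1+2/k)<1$, so suitable centres exist for large $N$.

Finally, Bernoulli's inequality gives $\alpha/2\le m/(4R^2(NV_k)^{2/k})$, which yields $N=O(d^{k/2})$. ∎

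**Theorem 4.2.** *For all $d\ge1$, $\gamma_E(d+1)<\gamma_E(d)$.*

*Proof.* In $\mathbb R^{d+1}$, write $X_1-X_2=\rho U$, where the length $\rho$ and the uniform direction $U$ are independent. Deleting the last coordinate gives the corresponding difference in $\mathbb R^d$. Its length is $\rho\xi$, where $\xi=\|(U_1,\dots,U_d)\|$ is not constant. Hence

$$
1+\gamma_E(d)^2=\frac{\mathbb E\rho^2}{(\mathbb E\rho)^2}\cdot\frac{\mathbb E\xi^2}{(\mathbb E\xi)^2}>\frac{\mathbb E\rho^2}{(\mathbb E\rho)^2}=1+\gamma_E(d+1)^2.\qquad∎
$$
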